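# Coupling time of general cyclic discrete-event systems: a two-sided formula and a criterion for timing-independent recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus gait controllers of Lopes et al. regain their rhythm in two steps for every timing in a polyhedral cone. We determine which cyclic discrete-event systems recover in a number of steps that is bounded independently of their timing. The setting is a live, strongly connected timed event graph with $N$ events and at most one token per place. We first show that the coupling time equals an explicit ratio of slacks, to within $2N^2+2$. For synchronizing systems it also equals, to within $2N$, the worst-case factor by which persistent delays are amplified into phase errors. For holding times that depend linearly on parameters in a closed polyhedral cone, we then give a necessary and sufficient condition for a bounded coupling time. It holds whenever the system synchronizes throughout the cone. If, in addition, each holding time is zero or one of $d$ parameters and the cone is specified by prescribing critical circuits, the coupling time is at most $(2N)^{d+2}$. This exponent is optimal for $d\ge2$. With independent holding times, the coupling time is bounded exactly when no two circuits are disjoint, and a graph that synchronizes for all holding times does so in two steps.

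## I. Introduction

Production lines, railway networks and walking robots consist of cyclic processes that wait for one another. When the waiting involves no choice, the event times obey a max-plus linear recursion [2], [3]. Such a system becomes periodic after finitely many steps, called its coupling time or transient [4]. This number measures how quickly it recovers from a disturbance.

Lopes, Kersbergen, De Schutter, van den Boom and Babuška [1] constructed max-plus controllers for legged robots with coupling time two. The value holds for all positive swing and stance times that satisfy one linear inequality, even when the cycle of a single leg is arbitrarily close to being the bottleneck. They proposed general cyclic systems as the next subject. Their result raises two questions. Which systems recover in a number of steps that is bounded independently of their timing? And what does fast recovery imply when the disturbances never stop?

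Upper bounds on the coupling time are due to Hartmann and Arguelles [5], Bouillard and Gaujal [6], Akian et al. [7], Charron-Bost et al. [8] and Merlet et al. [9]. They divide a global measure of the weights by a gap between circuit means. Several are attained in order of magnitude by particular examples, but they do not bound the coupling time of a given system from below. The survey [10] finds them largely incomparable and discusses the difficulty of choosing the right parameters. Weight-independent bounds are known for critical rows and columns [11], and for systems whose critical graph meets every circuit [9]. The coupling time of a single matrix is computable in polynomial time [5], but this does not decide boundedness over a continuum of timings.

This paper makes four contributions, all for live, strongly connected timed event graphs with at most one token per place.

1. We identify a ratio $\kappa$ that determines the coupling time up to an additive term independent of the holding times (Theorem 1). As a by-product, the bound $O(N^4)$ for bounded integer holding times, whose tightness was left open in [8], drops to $O(N^3)$.
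2. For synchronizing systems, the coupling time equals the gain from persistent delays to phase errors, up to an additive term below $2N$ (Theorem 2).
3. We characterize the linear families over polyhedral cones that have bounded coupling time. For synchronizing families of the kind used in [1], with $d\ge2$ parameters, the worst case has order exactly $N^{d+2}$ (Theorem 3).
4. For independent holding times, and for networks of identical copies of such a system, the characterization becomes purely structural (Theorem 4).

Section II describes the model and Section III collects the max-plus tools. Section IV proves the results, with the gaits of [1] as a running example.

## II. Modeling cyclic systems

A timed event graph is a directed multigraph with $N\ge2$ vertices, called *events*, whose arcs are called *places*. A place $a$ has a holding time $\tau(a)\ge0$ and carries $|a|\in\{0,1\}$ tokens. Places with more tokens can be subdivided. Paths and circuits are always elementary, whereas walks may repeat events. The following assumption holds throughout.

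**Assumption 1.** The graph is strongly connected and live, meaning that every circuit carries a token.

The time of the $k$th occurrence of event $j$ satisfies

$$x_j(k)=\max_{a:\,i\to j}\big(x_i(k-|a|)+\tau(a)\big).\tag{1}$$

*Example (gaits).* In [1], the legs are partitioned into groups $\ell_1\prec\dots\prec\ell_m$. Each leg has a lift-off event and a touchdown event. A *swing* place, with time $\tau_f$ and no token, leads from the first to the second. A *stance* place, with time $\tau_g$ and one token, leads back. *Links* with time $\tau_\Delta$ join every touchdown of a group to every lift-off of the cyclically next group. They carry a token only from $\ell_m$ to $\ell_1$. Each event also has a one-token loop with time zero. The timings lie in the cone

$$\tau_f,\tau_g,\tau_\Delta\ge0,\qquad \tau_f+\tau_g\le m(\tau_f+\tau_\Delta).\tag{2}$$

## III. Max-plus algebra

Write $\oplus=\max$ and $\otimes=+$, extended to matrices as usual. Let $[A_p]_{ji}$ be the largest holding time of a place $i\to j$ with $p$ tokens, or $-\infty$ if there is none. With $A_0^*=\bigoplus_{q\ge0}A_0^{\otimes q}$, equation (1) becomes

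$$x(k)=A\otimes x(k-1),\qquad A=A_0^*\otimes A_1 .$$

Every irreducible matrix arises in this way, after adding a constant to its entries, by putting a token on every place.

For a walk $W$, let $\tau(W)$ be its total holding time and $|W|$ its number of tokens. The *cycle time* $\lambda$ and the *slack* of $W$ are

$$\lambda=\max_{c\text{ circuit}}\frac{\tau(c)}{|c|},\qquad s(W)=\lambda|W|-\tau(W).$$

Closed walks have nonnegative slack. A circuit of slack zero is *critical*, and the union of these circuits is the *critical graph* $\mathcal G^c$. A closed walk has slack zero exactly when it lies in $\mathcal G^c$ [3, Lemma 2.6].

The graph $\mathcal G^c$ is a disjoint union of strongly connected *components*. The *cyclicity* $\gamma_H$ of a component $H$ is the greatest common divisor of the token counts of its circuits. Let $\gamma=\max_H\gamma_H$, and let $L$ be the largest number of tokens on a path or circuit. Then $\gamma\le L\le N$.

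**Definition 1.** The *coupling time* $k_0$ is the least $k\ge1$ such that $A^{\otimes(k+p)}=\lambda^{\otimes p}\otimes A^{\otimes k}$ for some $p\ge1$. The system *synchronizes* if $\mathcal G^c$ has a single component and $\gamma=1$.

The latter is the classical condition under which all trajectories reach the same schedule of period one, up to a time shift [2, Ch. 3].

Let $S_k(i,j)$ be the least slack of a walk from $i$ to $j$ with exactly $k$ tokens, with $\min\emptyset=+\infty$. Then

$$[A^{\otimes k}\otimes A_0^*]_{ji}=k\lambda-S_k(i,j).$$

Let $K$ be the least index from which the sequence $(S_k)_{k\ge0}$ is periodic. Since $A^{\otimes(k+1)}=A^{\otimes k}\otimes A_0^*\otimes A_1$, we have

$$K\le k_0\le K+1.\tag{3}$$

All least slacks used below are attained when finite. Indeed, a walk decomposes into a path and circuits, so only finitely many slack values lie below any given number.

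The next lemma is the walk reduction of [8], which builds on [5], restated for tokens.

**Lemma 1.** *Let $W$ be a walk through an event $u$, and let $g\ge1$ be an integer. By repeatedly deleting circuits, $W$ can be reduced to a walk $W'$ through $u$ with the same ends and with $|W'|\equiv|W|\pmod g$, which consists of at most $g+1$ paths and $g-1$ circuits. In particular, $|W'|\le2gL$.*

*Proof.* Split $W$ at $u$. In each half, cut at the first repeated event and restart from there. This writes each half as an alternating sequence of paths, possibly empty, and circuits. If there are at least $g$ circuits in total, the pigeonhole principle gives a nonempty subfamily whose token count is divisible by $g$. Delete it and repeat. At the end there are at most $g-1$ circuits, and hence at most $g+1$ paths. ∎

## IV. Recovery of cyclic systems via max-plus modeling

### A. Coupling time

**Definition 2.** Let $c$ be a circuit disjoint from $\mathcal G^c$. Its *margin* is $\mu(c)=s(c)/|c|$. Its *round-trip slack* $\rho(c)$ is the least slack of a closed walk that meets $c$ and some critical component $H$, and whose token count is divisible by $\gamma_H$. Put

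$$\kappa=\max_c\frac{\rho(c)}{\mu(c)},$$

with $\kappa=0$ if no such circuit exists.

Both $\mu(c)$ and $\rho(c)$ are positive and finite. Informally, $c$ absorbs a delay at the rate $\mu(c)$ per step, and delays up to $\rho(c)$ do not shift the global rhythm. The closest earlier quantity is the quotient in [6], whose numerator and denominator are optimized separately. Evaluating both on the same circuit is what makes a matching lower bound possible.

Let $T_k(i,j)$ be the least slack of a walk $W$ from $i$ to $j$ that meets some critical component $H$ and has $|W|\equiv k\pmod{\gamma_H}$. The sequence $(T_k)$ is periodic. The first lemma is a standard pumping argument [5], [8], [9].

**Lemma 2.** *If $k\ge2L^2$, then $S_k\le T_k$.*

*Proof.* Let $W$ attain a finite value $T_k(i,j)$ and meet $H$ at $z$. Take a critical circuit $C$ through $z$. Modulo $|C|$, the token counts of the closed walks of $H$ at $z$ form the subgroup generated by $\gamma_H$. By inserting one of these walks, we arrange $|W|\equiv k\pmod{|C|}$ without changing the slack.

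Apply Lemma 1 with $u=z$ and $g=|C|$. This leaves at most $2L^2\le k$ tokens and does not increase the slack. Inserting copies of $C$ gives exactly $k$ tokens. ∎

**Lemma 3.** *If $k\ge\kappa+2\gamma L$, then $S_k\ge T_k$.*

*Proof.* Let $W$ be a walk from $i$ to $j$ with $k$ tokens. If it meets $\mathcal G^c$, then $s(W)\ge T_k(i,j)$ by definition.

Suppose it does not. Since $k>L$, some circuit can be formed from places of $W$. Let $c$ be such a circuit with least margin. Let $R$ attain $\rho(c)$, meeting $c$ at $u$ and meeting the component $H$.

Apply Lemma 1 to $W$ with this $u$ and $g=\gamma_H$. At least $k-2\gamma L\ge\kappa$ tokens are deleted, and each deleted circuit has margin at least $\mu(c)$. Hence

$$s(W')\le s(W)-\kappa\mu(c)\le s(W)-\rho(c).$$

Insert $R$ into $W'$ at $u$. The result meets $H$, has a token count congruent to $k$ modulo $\gamma_H$, and has slack at most $s(W)$. ∎

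**Theorem 1.** *Under Assumption 1,*

$$\kappa-\gamma L\ \le\ k_0\ \le\ \max\{2L^2,\ \lceil\kappa\rceil+2\gamma L\}+1 .$$

*In particular, $|k_0-\kappa|\le2N^2+2$.*

*Proof.* Lemmas 2 and 3 and inequality (3) give the upper bound. They also show that $S_k=T_k$ for all $k\ge K$, since both sequences are periodic from $K$ on and agree for large $k$.

For the lower bound, let $c$ be a circuit disjoint from $\mathcal G^c$ and let $u$ be an event of $c$. Let $k$ be the least multiple of $|c|$ with $k\ge K$. Repeating $c$ gives

$$T_k(u,u)=S_k(u,u)\le k\mu(c).$$

So some closed walk at $u$ with slack at most $k\mu(c)$ meets a component $H$ and has a token count congruent to $k$ modulo $\gamma_H$. Since $|c|$ divides $k$, appending at most $\gamma_H-1$ copies of $c$ makes this count divisible by $\gamma_H$. Therefore

$$\rho(c)\le\big(k+(\gamma_H-1)|c|\big)\mu(c)\le(K+\gamma L)\mu(c).$$

Thus $\kappa\le K+\gamma L\le k_0+\gamma L$. ∎

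Charron-Bost et al. [8, Sec. 9] bound the transient of earliest cyclic schedules with bounded integer processing times by $O(N^4)$, and ask whether this is tight. For the graphs of Section II it is not.

**Corollary 1.** *If all holding times are integers in $[0,B]$, then $k_0\le2BN^3+3N^2+1$.*

*Proof.* Let $c$ be a circuit disjoint from $\mathcal G^c$, let $C$ be a circuit of a component $H$, and put $g=\gcd(|c|,\gamma_H)$. The number $|C|s(c)=\tau(C)|c|-\tau(c)|C|$ is a positive multiple of $g$. Hence $\mu(c)\ge g/(|C||c|)$.

Join $c$ and $H$ by a closed walk $R$ made of two paths, so that $s(R)\le2L\lambda$. Then $g$ copies of $R$ and fewer than $\gamma_H$ copies of $c$ form a closed walk whose token count is divisible by $\gamma_H$. Consequently,

$$\rho(c)/\mu(c)\le2L\lambda|C||c|+\gamma L\le 2BN^3+N^2,$$

because $\lambda|C|=\tau(C)\le BN$. Apply Theorem 1. ∎

### B. Response to persistent delays

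In this subsection the system synchronizes. Let $e$ be the least positive integer such that, for every $k\ge e$, each ordered pair of critical events is joined by a walk in $\mathcal G^c$ with exactly $k$ tokens. It is finite because $\gamma=1$. Let $D\le N-1$ be the largest number of tokens on a path that contains at most one critical event.

Fix a critical event $z$. Write $\sigma(i,j)$ for the least slack of a walk from $i$ to $j$, and put $v_j=-\sigma(z,j)$.

**Lemma 4.** *We have $k_0\le\max\{\lceil\kappa\rceil,e\}+2D+1$. Moreover, $A\otimes v=\lambda\otimes v$, and $A^{\otimes k_0}$ maps every finite vector to a time shift of $v$.*

*Proof.* Let $k\ge\max\{\lceil\kappa\rceil,e\}+2D$. The proof of Lemma 3 still gives $S_k\ge T_k$. Indeed, a walk with $k>D$ tokens that avoids $\mathcal G^c$ contains a circuit, and Lemma 1 with $g=1$ reduces it to at most $2D$ tokens.

Conversely, let $W$ attain $T_k(i,j)$, with first critical event $z_1$ and last critical event $z_2$. Delete circuits before $z_1$ and after $z_2$. This leaves two paths with at most $D$ tokens each. Replace the middle part by a walk in $\mathcal G^c$ from $z_1$ to $z_2$ that brings the total to $k$ tokens, which is possible since $k-2D\ge e$. The slack does not increase, as one sees by closing both middle parts with the same critical walk from $z_2$ to $z_1$. Hence $S_k=T_k$, and (3) gives the bound.

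A walk that meets $\mathcal G^c$ can be routed through $z$ at no cost, so $T_k(i,j)=\sigma(i,z)+\sigma(z,j)$. For large $k$, therefore,

$$[A^{\otimes k}]_{ji}=k\lambda+v_j+w_i,$$

where the $w_i$ do not depend on $k$ and are not all $-\infty$. By periodicity this holds for all $k\ge k_0$. Both remaining claims follow. ∎

Now start on the schedule $v$ and delay the events at every step:

$$x(0)=v,\qquad x(k)=A\otimes x(k-1)+\delta(k),\qquad 0\le\delta_j(k)\le\eta .$$

Here $+$ is ordinary vector addition. This covers any prolongation of the holding times whose effect within one step is at most $\eta$. A common time shift does not change the gait, so we measure phase errors by $\|y\|=\max_jy_j-\min_jy_j$.

**Definition 3.** The *delay gain* $G$ is the supremum of $\|x(k)-v\|/\eta$ over all $\eta>0$, all admissible $\delta$ and all $k$.

**Lemma 5.** *$G\ge\max\{\kappa,e\}$.*

*Proof.* For a walk $W$ from $i$ to $j$, put $r(W)=s(W)+v_j-v_i$. This quantity is additive and nonnegative. It equals $s$ on closed walks, so it vanishes on critical places. The deviation $y(k)=x(k)-v-k\lambda$ satisfies $0\le y_j(k)\le k\eta$ and

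$$y_j(k)=\delta_j(k)+\max_{i,W}\big(y_i(k-1)-r(W)\big).\tag{4}$$

The maximum is over walks $W$ from $i$ to $j$ whose first place carries their only token. Following maximizers backwards to the first positive delay gives the following fact.

(∗) If $y_j(k)>0$, then $y_j(k)=y_i(k')-r(W)$ for some $k'\le k$, some $i$ with $\delta_i(k')>0$, and some walk $W$ from $i$ to $j$ with $k-k'$ tokens.

i) *$G\ge\kappa$.* Let $c$ be a circuit disjoint from $\mathcal G^c$, and let $\eta>\mu(c)$. At every step, delay the events of $c$ by $\eta$ and no others. If a token place of $c$ starts at $i$, then (4) gives

$$y_i(k+|c|)\ge y_i(k)+|c|(\eta-\mu(c)).$$

So $y$ is unbounded.

Suppose that $G\eta\le\rho(c)$. We show by induction that $y_z(k)=0$ for all $k$. Otherwise, at the first failure, (∗) gives $y_z(k)=y_i(k')-r(W)$ with $i$ on $c$. Here $k'<k$: if $k'=k$, the backward search would stop at $z$, which is not delayed. Thus $y_i(k')\le y_z(k')+G\eta\le\rho(c)$. But $r(W)=s(W)+\sigma(z,i)\ge\rho(c)$, so $y_z(k)\le0$, a contradiction.

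It follows that $y_j(k)\le G\eta$ for all $j$ and $k$, although $y$ is unbounded. Hence $G\eta>\rho(c)$. Let $\eta$ decrease to $\mu(c)$.

ii) *$G\ge e$.* If $e=1$, delay a single event at the first step. If $e\ge2$, there are critical events $i,j$ such that no critical walk from $i$ to $j$ has exactly $e-1$ tokens. Follow an infinite critical walk from $i$, and let its first $e$ token places start at $u_0,\dots,u_{e-1}$.

Delay only $u_h$ at step $h+1$, for $0\le h<e$. Choose the delay $\eta$ so that $e\eta$ is smaller than every positive value $r(a)$ on a place. By (4), $y_{u_{e-1}}(e)\ge e\eta$.

If $y_j(e)>0$, then (∗) gives a walk $W$ from some $u_h$ to $j$ with $e-1-h$ tokens and $r(W)<e\eta$. Hence $r(W)=0$. Closing $W$ with a critical walk shows that $W$ lies in $\mathcal G^c$. This gives a critical walk from $i$ to $j$ with $e-1$ tokens, which is excluded. So $y_j(e)=0$ and $\|y(e)\|\ge e\eta$. ∎

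**Theorem 2.** *If the system satisfies Assumption 1 and synchronizes, then*

$$\max\{\kappa,e\}\ \le\ G\ \le\ k_0\ \le\ \max\{\lceil\kappa\rceil,e\}+2D+1.$$

*In particular, $G\le k_0<G+2N$.*

*Proof.* Only $G\le k_0$ remains to be shown. For $k\ge k_0$, monotonicity gives

$$A^{\otimes k_0}\otimes x(k-k_0)\ \le\ x(k)\ \le\ A^{\otimes k_0}\otimes x(k-k_0)+k_0\eta .$$

The left side is a time shift of $v$ by Lemma 4, so $\|x(k)-v\|\le k_0\eta$. For $k<k_0$, use $0\le y_j(k)\le k\eta$. ∎

Thus slow recovery from one disturbance forces high sensitivity to small persistent ones, and conversely. By part i) of Lemma 5, a constant delay on a single circuit already produces an amplification arbitrarily close to $\kappa$, or larger. An analogue for Markov chains is the relation between sensitivity and mean first passage times [12].

*Example (gaits).* Every circuit is a loop, a leg circuit, or a circuit of swings and links. Those of the last kind have time $m(\tau_f+\tau_\Delta)$ per token, so they are critical under (2). Hence all events are critical, $\kappa=D=0$ and $e=1$. Theorem 2 gives $G\le k_0\le2$. This recovers the bound of [1], and shows that delays of at most $\eta$ per step never distort the gait by more than $2\eta$.

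### C. Parameterized holding times

Let $\Theta\subseteq\mathbb R^d$ be a closed convex polyhedral cone. Let the holding times be linear functions of $\theta$ that are nonnegative on $\Theta$. Affine families over compact polytopes reduce to this case by homogenization, since a positive rescaling of time does not change $k_0$.

**Definition 4.** The family *creates no component* if, whenever $\theta,\theta'\in\Theta$ and $\mathcal G^c(\theta')\subseteq\mathcal G^c(\theta)$, every component of $\mathcal G^c(\theta)$ meets $\mathcal G^c(\theta')$.

Components may therefore grow or merge as $\theta'$ moves to $\theta$, but no separate one may appear.

**Lemma 6.** *If the condition fails for $\theta,\theta'$, then $k_0$ grows at least in proportion to $1/t$ at $\theta_t=(1-t)\theta+t\theta'$ as $t\downarrow0$.*

*Proof.* Some circuit is critical at both ends of the segment, and $\lambda$ is convex in $\theta$. Hence $\lambda$, and with it the slack of every walk, is affine in $t$. It follows that $\mathcal G^c(\theta_t)=\mathcal G^c(\theta')$ for $0<t\le1$.

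Let $c$ be a circuit in a component of $\mathcal G^c(\theta)$ that misses $\mathcal G^c(\theta')$. Its margin at $\theta_t$ is $t\mu'$, where $\mu'>0$ is its margin at $\theta'$. A closed walk that meets both $c$ and $\mathcal G^c(\theta')$ joins two components of $\mathcal G^c(\theta)$. Its slack at $\theta$ is therefore at least $s_0$, the least positive slack of a circuit at $\theta$. Thus

$$\kappa(\theta_t)\ge\frac{(1-t)s_0}{t\mu'},$$

and Theorem 1 applies. ∎

For a quantitative converse we consider the following form of parameterization, which includes (2).

**Assumption 2.** Every holding time is zero or a coordinate of $\theta$. The cone $\Theta$ consists of all $\theta\ge0$ at which the circuits of a given, possibly empty, list are critical.

**Lemma 7.** *If the family creates no component, then $\kappa$ is bounded on $\Theta$. Under Assumption 2, $\kappa\le\gamma N(2N)^{d+1}$.*

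*Proof.* Fix $\theta'\in\Theta$ and a circuit $c$ disjoint from $\mathcal G^c(\theta')$. Regard slacks as linear functions of $(\theta,\lambda)$. Let $F\subseteq\Theta\times\mathbb R$ be the cone on which every circuit has nonnegative slack and the circuits critical at $\theta'$ have slack zero. On $F$, the last coordinate is the cycle time of $\theta$. Only finitely many cones $F$ occur, and we fix a finite set of generators for each.

Let $(\theta_0,\lambda_0)$ be the sum of the generators at which $s(c)=0$, with the empty sum equal to zero. Then $\mathcal G^c(\theta_0)$ contains both $c$ and $\mathcal G^c(\theta')$. By hypothesis, the component containing $c$ meets $\mathcal G^c(\theta')$. So $\mathcal G^c(\theta_0)$ contains a closed walk $R$, made of two paths, that meets $c$ and $\mathcal G^c(\theta')$.

The function $s(R)$ is nonnegative on $F$ and vanishes at $(\theta_0,\lambda_0)$. Hence it vanishes at every generator where $s(c)$ does. Let $M$ be the largest value of $s(R)/s(c)$ at the other generators. Then $s(R)\le Ms(c)$ throughout $F$.

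Now evaluate at $\theta'$. Repeating $R$ at most $\gamma$ times gives a walk admissible in Definition 2, so

$$\rho(c)\le\gamma Ms(c)\le\gamma NM\mu(c).$$

There are finitely many triples $(F,c,R)$, so $\kappa$ is bounded.

Under Assumption 2, the listed circuits are critical at $\theta'$. Hence $F$ is defined by $\theta\ge0$ and the circuit constraints alone. It contains no line, so it is generated by its extreme rays.

Each constraint has integer coefficients whose absolute values sum to at most $2N$. Each extreme ray is the kernel of $d$ independent constraints. By Cramer's rule and Hadamard's inequality, it has an integer generator with coordinates at most $(2N)^d$. At such a generator, $s(c)$ is zero or at least one, while $s(R)\le\lambda|R|\le(2N)^{d+1}$. Hence $M\le(2N)^{d+1}$. ∎

**Lemma 8.** *For all $d,n\ge2$, there is a family with $N=(d+2)n+1$ events that satisfies Assumptions 1 and 2, synchronizes throughout $\Theta$, and has $k_0\ge n^{d+2}$ at some point.*

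*Proof.* The parameters are $a_0,\dots,a_{d-2}$ and $b$. Take events $o,o'$ and four circuits that share no other events.

- $C$ passes through $o$. It consists of a block of $n$ token-free places of time $a_i$ for each $i$, followed by one token place of time $b$.
- $C'$ passes through $o$ and carries $n$ tokens. It has $n+1$ places of time $b$ and one of time $a_0$.
- $R$ passes through $o$ and $o'$. It has $n$ token places of time zero.
- $c$ passes through $o'$ and carries $n$ tokens. It has $n+1$ places of time $b$.

For each $i\le d-3$, add a token-free place of time $a_{i+1}$ that bypasses block $i$ of $C$. Let $\Theta$ be the cone on which $C$ is critical. There,

$$\lambda=b+n\sum_i a_i,\qquad s(c)=n^2\sum_ia_i-b,$$

and $\Theta$ is described by $\theta\ge0$, $a_{i+1}\le na_i$ and $s(c)\ge a_0$.

If $s(c)=0$, these relations force $\theta=0$, where the whole graph is critical. Otherwise every critical circuit passes through $o$. Since $|C|=1$, the system synchronizes in both cases.

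Take $a_i=n^i$ and $b=n^2\sum_ia_i-1$. Then $\lambda\ge n^d$ and $\mu(c)=1/n$. Neither $c$ nor $R$ is critical, and every round trip from $c$ to $\mathcal G^c$ contains $R$. Hence $\rho(c)\ge n\lambda\ge n^{d+1}$. Theorem 2 gives $k_0\ge\kappa\ge n^{d+2}$. ∎

**Theorem 3.** *Let the graph satisfy Assumption 1, with holding times linear on a closed convex polyhedral cone $\Theta\subseteq\mathbb R^d$.*

1. *The coupling time is bounded on $\Theta$ if and only if the family creates no component. In particular, it is bounded if $\mathcal G^c(\theta)$ has a single component for every $\theta\in\Theta$.*
2. *If the system synchronizes on a dense subset of $\Theta$, its coupling time is bounded if and only if it synchronizes at every point of $\Theta$.*
3. *Under Assumption 2, a bounded coupling time satisfies $k_0\le\gamma(2N)^{d+2}$ at every point. For families that synchronize throughout $\Theta$, this gives $k_0\le(2N)^{d+2}$, and the exponent is optimal for every $d\ge2$.*

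*Proof.* Statements 1 and 3 follow from Lemmas 6–8 and Theorem 1. The "if" part of statement 2 follows from statement 1.

For the converse, fix $\theta$. Noncritical circuits remain noncritical near $\theta$, so some synchronizing $\theta'$ has $\mathcal G^c(\theta')\subseteq\mathcal G^c(\theta)$. This connected subgraph meets every component of $\mathcal G^c(\theta)$, so there is only one. Its cyclicity divides that of $\mathcal G^c(\theta')$, which is one. ∎

Polyhedrality cannot be replaced by compactness and convexity. Take two events with one-token loops of times $1$ and $1-a$, joined in both directions by token places of time $1-b$. On the set $b\ge0$, $b^2\le a\le1$, the system always synchronizes. Yet $\kappa=2b/a$ for $b>0$, which is unbounded along $a=b^2$.

*Example (gaits with arbitrary links).* Keep the legs of [1], but allow any set of touchdown-to-lift-off links of time $\tau_\Delta$ that satisfies Assumption 1. Let $q$ be the largest number of links per token on a circuit of swings and links. On the cone $\tau_f+\tau_g\le q(\tau_f+\tau_\Delta)$, the coupling time is bounded exactly when every leg lies on a circuit attaining $q$.

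Indeed, in that case all events are always critical. Otherwise, take positive times and increase $\tau_g$ until equality holds. The circuit of an omitted leg then appears as a new component.

### D. Structure of the event graph

We finally treat independent holding times, while allowing identical parts to share them.

**Definition 5.** A *replication* of a timed event graph, called the *template*, replaces each event $u$ by a nonempty set $V_u$ of copies. It replaces each place $a:u\to u'$ by a nonempty set of places from $V_u$ to $V_{u'}$ with the same time and token count. All events of $V_u$ must have the same number of outgoing copies of $a$, and all events of $V_{u'}$ the same number of incoming copies. The result must be strongly connected.

A template is a replication of itself. One-to-one and all-to-all connections are both allowed. These are the two kinds of arc in the node reduction of [1].

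**Lemma 9.** *Any nonempty union of pairwise disjoint circuits is the critical graph for some positive holding times.*

*Proof.* The token-free places form an acyclic graph. Choose phases $\varphi_i\in(0,1)$ that strictly increase along them, and give each place $a:i\to j$ the time $\varphi_j-\varphi_i+|a|>0$. Every circuit now has time one per token. Halve the times of all places outside the chosen circuits. ∎

**Lemma 10.** *The critical graph of a replication is the preimage of the critical graph of its template. Each of its components projects onto a component of the latter.*

*Proof.* Circuits of the replication project to closed walks with the same time and token count.

Conversely, let $c$ be a circuit of the template. For each place of $c$, divide one unit of flow equally among its copies. Every copy of an event $u$ of $c$ then receives and sends $1/|V_u|$. This is a circulation, so each of these places lies on a circuit that projects to a repetition of $c$. Hence the cycle times agree, and the first claim follows.

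Every critical walk of the template lifts, from any copy of its start, to a walk in the critical graph of the replication. The lift stays in one component, which proves the second claim. ∎

**Theorem 4.** *Let the holding times of a template satisfying Assumption 1 be independent nonnegative parameters, and fix any replication of it.*

1. *The coupling time of the replication is bounded over all holding times if and only if the template has no two disjoint circuits.*
2. *It is bounded over the holding times that make a given circuit $C$ of the template critical if and only if $C$ meets every circuit of the template.*
3. *The template itself synchronizes for all holding times if and only if every circuit carries exactly one token and some event lies on every circuit. In that case $k_0\le2$.*

*In the bounded cases of statements 1 and 2, $k_0\le2L^2+1$, with $L$ taken in the replication.*

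*Proof.* Suppose that $C$ and $c$ are disjoint circuits of the template. Lemma 9 gives timings $\theta,\theta'$ with critical graphs $C\cup c$ and $C$. By Lemma 10, the replication has a critical component at $\theta$ that misses its critical graph at $\theta'$. Lemma 6 proves necessity in statements 1 and 2.

Under either stated condition, every circuit of the template meets its critical graph. By Lemma 10 the same holds in the replication. So $\kappa=0$, and Theorem 1 gives the bound. This sufficiency is essentially contained in [9].

Now suppose that the template always synchronizes. By Lemma 9, every circuit carries one token and no two circuits are disjoint. We use network-flow duality, as is customary for marked graphs [13]. Maximize $\sum_a|a|f_a$ over nonnegative circulations $f$ with flow at most one through each event. After splitting each event, this is a network-flow problem, so the primal and the dual have integer optimal solutions.

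An integer primal solution is a union of disjoint circuits, so the optimum is one. The dual then assigns nonnegative integer weights to the events, with total one, such that each circuit $c$ has weight at least $|c|=1$. The event of weight one lies on every circuit.

Conversely, let every circuit carry one token and pass through $z$. Then the system synchronizes for all holding times. Deleting $z$ leaves an acyclic graph, so any nonempty walk that avoids $z$ in its interior extends to a circuit through $z$. This has two consequences. A walk visits $z$ between any two of its token places. Also, all paths from $z$ to a given event $j$ carry the same number $b_j\in\{0,1\}$ of tokens, since one path back to $z$ completes each of them to a circuit; here $b_z=0$.

The entry $[A^{\otimes k}]_{ji}$ is the largest time of a walk from $i$ to $j$ that has $k$ tokens and begins with a token place. For $k\ge2$, such a walk consists of a one-token walk to $z$, then $k-1-b_j$ circuits through $z$, then a path to $j$. These parts can be optimized separately. Hence

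$$[A^{\otimes k}]_{ji}=\alpha_i+(k-1-b_j)\lambda+\beta_j\qquad(k\ge2),$$

with $\alpha_i,\beta_j$ independent of $k$. Thus $k_0\le2$. ∎

*Example (gaits).* Apart from its zero-time loops, a gait of [1] is a replication of the gait with one leg per group. The ring of swings and links meets every circuit of this template, and condition (2) says that the ring is critical. Statement 2 is thus the structural reason why its recovery time is bounded independently of the timing.

## V. Conclusions

Up to additive terms that do not depend on the holding times, the coupling time of a live, strongly connected timed event graph is the largest ratio of round-trip slack to margin. For synchronizing systems it is also the gain from persistent delays to phase errors.

Over a closed polyhedral cone of timings, recovery is uniformly bounded exactly when no separate critical component can appear. In particular, synchronization at every point of the cone already forces a uniform bound. The two main results of [1], uniqueness of the steady state and timing-independent recovery, thus reflect a general principle.

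Several questions remain. We have not determined whether the factor $\gamma$ in Theorem 3 is needed for families that do not synchronize. Theorem 2 also treats only a single steady regime with a fixed event graph. Extending it to several coexisting regimes, or to controllers with time-outs, would be a natural next step.

## References

[1] G. A. D. Lopes, B. Kersbergen, B. De Schutter, T. J. J. van den Boom and R. Babuška, "Synchronization of a class of cyclic discrete-event systems describing legged locomotion," arXiv:1212.5525, 2012.

[2] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[3] B. Heidergott, G. J. Olsder and J. van der Woude, *Max Plus at Work*. Princeton University Press, 2006.

[4] G. Cohen, D. Dubois, J.-P. Quadrat and M. Viot, "Analyse du comportement périodique de systèmes de production par la théorie des dioïdes," INRIA Research Report 191, 1983.

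[5] M. Hartmann and C. Arguelles, "Transience bounds for long walks," *Math. Oper. Res.*, vol. 24, pp. 414–439, 1999.

[6] A. Bouillard and B. Gaujal, "Coupling time of a (max,plus) matrix," in *Proc. Workshop on Max-Plus Algebra, 1st IFAC Symposium on System Structure and Control*, 2001.

[7] M. Akian, S. Gaubert and C. Walsh, "Discrete max-plus spectral theory," in *Idempotent Mathematics and Mathematical Physics*. AMS, 2005, pp. 53–78.

[8] B. Charron-Bost, M. Függer and T. Nowak, "New transience bounds for long walks," arXiv:1209.3342, 2012.

[9] G. Merlet, T. Nowak and S. Sergeev, "Weak CSR expansions and transience bounds in max-plus algebra," arXiv:1310.2475, 2013.

[10] T. Nowak and B. Charron-Bost, "An overview of transience bounds in max-plus algebra," arXiv:1405.3458, 2014.

[11] G. Merlet, T. Nowak, H. Schneider and S. Sergeev, "Generalizations of bounds on the index of convergence to weighted digraphs," *Discrete Appl. Math.*, vol. 178, pp. 121–134, 2014.

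[12] G. E. Cho and C. D. Meyer, "Markov chain sensitivity measured by mean first passage times," *Linear Algebra Appl.*, vol. 316, pp. 21–28, 2000.

[13] F. Commoner, A. W. Holt, S. Even and A. Pnueli, "Marked directed graphs," *J. Comput. System Sci.*, vol. 5, pp. 511–523, 1971.
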